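# The Number and Coefficient Structure of k-Partition Facets in Survivable Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider undirected multicommodity network design with one facility type, where all traffic must remain routable after any single edge fails and rerouting is unrestricted. Facets of this problem can be obtained by shrinking a k-partition of the nodes to a k-node multigraph, whose parallel edges cannot be merged. We ask how finely a facet can distinguish these edges, and how many facets there are up to permutations of them. We prove that a facet gives at most $2^{k(k-1)+1}$ different coefficients to the edges joining two nodes, whatever the demands and the number $m$ of edges. For fixed $k$, the number of facets up to permutation is therefore bounded by a polynomial in $m$, of degree $2^{O(k^2)}$. For all sufficiently large $k$, we construct instances with $2^{\Omega(k^2)}$ different coefficients and, when $m$ is large enough, with $m^{2^{\Omega(k^2)}}$ facets up to permutation. The construction represents a banded integer system of $T$ equations on a face of a problem with only $O(\sqrt T)$ nodes.

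*Subject classifications:* network design; survivability; integer programming; facets; k-partition.

## 1. Introduction and Problem Formulation

In the network design problem (NDP), facilities are bought on the edges of a graph so that given traffic demands can be routed simultaneously. The survivable problem (SNDP) asks that this remain possible when any one edge is lost. We use the model of Agarwal (2013), in which facilities have unit capacity, flows may be split, and every demand may be rerouted after a fault.

Let $G=(V,E)$ be an undirected loopless multigraph with nonnegative rational demands $d$ between node pairs. A vector $x\in\mathbb Z_+^E$ is *survivable* if, for every $t\in E$, the demands can be routed in $G-t$ with capacities $x$. Let $P$ be the convex hull of the survivable vectors. We consider only instances with $P\ne\emptyset$.

A *k-partition inequality* is obtained by splitting the nodes of a large network into $k$ parts, shrinking each part, and taking a valid inequality of the resulting $k$-node problem. For NDP, the edges between two parts can also be merged. At most $\binom k2$ variables remain, and a finite list of coefficient vectors, depending only on $k$, covers all facets (see Proposition 2).

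For SNDP, parallel edges fail separately, so the $k$-node polyhedron has unbounded dimension. Yet the known facets make little use of this freedom. Call the set of edges joining two given nodes a *bundle*. Inequalities T1, T2, and R1A–R1C of Agarwal (2013) give the same coefficient to all edges of a bundle, except for at most one excluded edge. Is there a limit, depending only on $k$, to how finely any facet can distinguish parallel edges? And what replaces the finite list of NDP?

Say that two facets have the same *type* if a permutation of edges within bundles carries one to the other. Define:

- $\nu(k)$ as the supremum of the number of different coefficients that a facet gives to one bundle, over instances with at most $k$ nodes;
- $\phi(k,m)$ as the supremum of the number of facet types of $P$, over instances with at most $k$ nodes and $m$ edges.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following properties.*

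(a) *For all $k\ge2$ and $m\ge2$,*
$$\nu(k)\le 2^{k(k-1)+1},\qquad \phi(k,m)\le m^{2^{Ck^2}}.$$

(b) *For all sufficiently large $k$, and all $m$ sufficiently large in terms of $k$,*
$$\nu(k)\ge 2^{ck^2},\qquad \phi(k,m)\ge m^{2^{ck^2}}.$$

Thus, for each individual facet, parallel edges can be merged after all, into a number of groups that depends only on $k$. Both this number and the degree of growth of the list of types are $2^{\Theta(k^2)}$.

Section 2 reviews related work, and §3 describes the $k$-node polyhedron in aggregate terms. The upper bounds are proved in §4. In §5 we represent integer systems on faces of $P$, and in §6 we use this representation to prove the lower bounds. Section 7 concludes.

## 2. Literature Review

For NDP, Magnanti et al. (1993) studied two- and three-partition inequalities. Agarwal (2006, 2009) gave a lifting theorem for general $k$ and a complete description for four nodes.

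With survivability, the two-node problem was studied by Magnanti and Wang (1997) and by Bienstock and Muratore (2000). Agarwal (2013) derived two families of inequalities for three nodes and 25 for four nodes, and proved that some of them define facets. He also proved the following statement.

**Proposition 1** (Agarwal 2013, sufficiency part of Theorem 1). *If every part of a partition induces a two-edge-connected subgraph, then every facet inequality of the shrunken problem, extended by zero coefficients, defines a facet of the original problem.*

We know of no earlier bound on $\nu(k)$, or polynomial bound on $\phi(k,m)$, for any $k\ge3$.

The closest result we know for another polyhedron is due to Dash et al. (2016). For a knapsack constraint with $n$ integer variables and any number of bounded continuous variables, they show that a facet has at most $2^n-n$ different nonzero coefficients on the continuous variables. Our Theorem 2 is in the same spirit. Its proof uses the parity argument familiar from the integer Helly theorem (Doignon 1973, Bell 1977, Scarf 1977). Nägele et al. (2026) also measure the complexity of facets by their number of different coefficients, for a matching polytope.

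Most of our work goes into the lower bounds, where three general ideas have precedents:

- Itai (1978) and De Loera and Onn (2006) encode linear systems in flow and transportation problems.
- Convexity is used to control shortest paths in distance preserver constructions (Coppersmith and Elkin 2006).
- Beach et al. (2022), following Yarotsky (2017), model a square with logarithmically many binary variables.

The difficulties here are that capacities have no upper bounds, that every fault must be survived, and that order $k^2$ equations must fit on $k$ nodes.

## 3. The k-Node Polyhedron

Let $G$ have $k$ nodes and bundles $E_1,\dots,E_p$, so $p\le\binom k2$. Write $x(S)=\sum_{e\in S}x_e$ and $X_j=x(E_j)$.

Let $D\subseteq\mathbb R^p_+$ be the set of bundle capacity vectors with which the demands can be routed when there is no fault. This set is convex and closed under increasing coordinates. By the theorem of Iri (1971) and Onaga and Kakusho (1971), a vector $X\ge0$ belongs to $D$ if and only if $\mu X\ge\mu d$ for every extreme ray $\mu$ of the cone of semimetrics on $k$ points. Here a node pair without edges has capacity zero.

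The worst fault in a bundle is the loss of its largest edge. Hence $x\in\mathbb Z^E_+$ is survivable if and only if there are integers $M_1,\dots,M_p$ such that

$$x_e\le M_j\quad(e\in E_j),\qquad X-M_j\mathbf 1_j\in D\qquad(j=1,\dots,p),\tag{1}$$

where $\mathbf 1_j$ is the $j$th unit vector. When $x$ is survivable, one may take $M_j=M_j(x):=\max_{e\in E_j}x_e$.

The set $P$ is the integer hull of a rational polyhedron, and it is closed under increasing coordinates. It is therefore a full-dimensional polyhedron, and each facet has an inequality $\alpha x\ge\beta$ with $\alpha\ge0$, unique up to scaling. Every face is the convex hull of the survivable vectors it contains.

We use one general result on integer hulls, due to Wolsey (1981) and Cook et al. (1986).

**Proposition 2** (see Schrijver 1986, Theorem 17.4). *Let $A$ be an integer matrix with $n$ columns whose subdeterminants have absolute value at most $\Delta$. There is an integer matrix $A'$, with entries of absolute value at most $n^{2n}\Delta^n$, such that for every $b$ the integer hull of $\{z:Az\le b\}$ equals $\{z:A'z\le b'\}$ for some $b'$.*

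## 4. Upper Bounds

### 4.1. The Number of Coefficients

**Theorem 2.** *If $G$ has $p$ bundles, every facet inequality of $P$ gives at most $2\cdot4^p$ different coefficients to each bundle.*

**Proof.** Let $\alpha x\ge\beta$ define a facet. We may assume that $\alpha$ is not a multiple of a unit vector. Let $\mathcal T$ be the set of survivable vectors on the facet. Divide $\mathcal T$ into at most $4^p$ classes according to the parities of the $2p$ integers $X_i$ and $M_i(x)$.

Fix a bundle $E_j$. For $x\in\mathcal T$, put
$$\operatorname{lo}(x)=\max\{\alpha_e:e\in E_j,\ x_e>0\},\qquad \operatorname{hi}(x)=\min\{\alpha_e:e\in E_j,\ x_e<M_j(x)\}.$$
An empty maximum is $0$ and an empty minimum is $\infty$.

We claim that $\operatorname{lo}(x)\le\operatorname{hi}(x')$ whenever $x$ and $x'$ are in the same class. The vectors $\bar X=(X+X')/2$ and $\bar M=(M(x)+M(x'))/2$ are integral. Consider
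$$Q=\{z\in\mathbb R^E:\ z(E_i)=\bar X_i,\ \ 0\le z_e\le\bar M_i\ \ (e\in E_i),\ \ i=1,\dots,p\}.$$
This polytope has integral vertices. They are survivable by (1), because convexity gives $\bar X-\bar M_i\mathbf 1_i\in D$. Thus $Q\subseteq P$.

The midpoint $z=(x+x')/2$ lies in $Q$ and satisfies $\alpha z=\beta$. If the claim fails, there are $e,f\in E_j$ with $\alpha_e<\alpha_f$, $x_f>0$, and $x'_e<M_j(x')$. Then $z_f>0$ and $z_e<\bar M_j$. Moving a small amount from $f$ to $e$ gives a point of $Q$ that violates the inequality. This proves the claim.

For each class, let $\lambda$ be the largest value of $\operatorname{lo}$ on that class. By the claim, every $x$ in the class satisfies, for $e\in E_j$,
$$\alpha_e<\lambda\ \Rightarrow\ x_e=M_j(x),\qquad\quad \alpha_e>\lambda\ \Rightarrow\ x_e=0.$$

Removing these at most $4^p$ numbers from the real line leaves at most $4^p+1$ open intervals. Suppose two edges $e,f\in E_j$ have coefficients in the same interval. Then $x_e=x_f$ on all of $\mathcal T$, so $\alpha$ is proportional to $\mathbf 1_e-\mathbf 1_f$. This contradicts $\alpha\ge0$.

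Similarly, if $\alpha_e$ lies in the rightmost interval, then $x_e=0$ on $\mathcal T$, so $\alpha$ is a multiple of $\mathbf 1_e$. We have excluded this case. Hence there are at most $4^p+4^p$ different coefficients. □

### 4.2. The Number of Types

**Theorem 3.** *For $k,m\ge2$, we have $\phi(k,m)\le m^{2^{O(k^2)}}$.*

**Proof.** Let $\alpha x\ge\beta$ define a facet. Split each bundle into groups of edges with equal coefficients. Call the groups $S_1,\dots,S_g$, with $S_i\subseteq E_{j(i)}$. By Theorem 2, $g\le2p4^p$.

Let $\pi(x)=(x(S_1),\dots,x(S_g))$, and write $\alpha x=\hat\alpha\,\pi(x)$. The map $\pi$ sends the hyperplane $\alpha x=\beta$ onto the hyperplane $\hat\alpha y=\beta$, and takes relatively open sets to relatively open sets. Hence $\hat\alpha y\ge\beta$ defines a facet of the full-dimensional polyhedron $\pi(P)$.

Write $X_j=\sum_{i:j(i)=j}y_i$ and consider the system
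$$0\le y_i\le|S_i|M_{j(i)},\qquad M_j\le X_j,\qquad \mu X-\mu_jM_j\ge\mu d,\tag{2}$$
for all $i$, all $j$, and all extreme rays $\mu$. A survivable $x$ gives the integer solution $(\pi(x),M(x))$. Conversely, given an integer solution, spread $y_i$ as evenly as possible over $S_i$. The resulting vector is survivable by (1). So $\pi(P)$ is the projection onto $y$ of the integer hull of (2).

System (2) has $g+p=2^{O(k^2)}$ variables. By Cramer's rule and Hadamard's inequality, each $\mu$ can be scaled to have integer entries at most $3^{k^2}$. All subdeterminants of (2) are therefore at most $m^{2^{O(k^2)}}$ in absolute value. By Proposition 2, its integer hull has a description with integer coefficients of absolute value at most some $B=m^{2^{O(k^2)}}$.

One Fourier–Motzkin step replaces a coefficient bound $B$ by $2B^2$. Eliminating the $p$ variables $M_j$ thus leaves coefficients of absolute value at most $B'=(2B)^{2^p}=m^{2^{O(k^2)}}$. Every description of $\pi(P)$ contains a positive multiple of $\hat\alpha$. So we may take $\hat\alpha$ to have entries in $\{0,\dots,B'\}$.

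The type of the facet is determined by the bundle, size, and coefficient of each group, because $\beta=\min_{x\in P}\alpha x$. There are at most
$$\bigl(1+pm(B'+1)\bigr)^{2p4^p}=m^{2^{O(k^2)}}$$
such lists. □

Theorems 2 and 3 prove Theorem 1(a).

## 5. Representing Integer Systems on a Face

A *banded system of width $w$* consists of integer variables $0\le y_v\le u_v$ and an ordered list of equations
$$\sum_{v\in V_q}y_v=b_q\qquad(q=1,\dots,T),$$
with the following properties:

1. All $u_v$ and $b_q$ are positive integers, and the system has a solution.
2. Each equation has at most $w$ variables.
3. Each variable occurs in some equation, and all its occurrences lie within $w$ consecutive equations.
4. A distinguished variable $y_0$ occurs in exactly one equation and is at least $1$ in every solution.

**Theorem 4.** *Given a banded system of width $w$ with $T$ equations and an integer $L\ge1$, there is an SNDP instance with $O_w(\sqrt T)$ nodes and at most $c'L$ edges, where $c'$ depends only on the system. It has a bundle $E_0$ of $Lu_0$ edges, a separate bundle $E_v$ of $u_v$ edges for each $v\ne0$, and a face $F$ of $P$ with the following properties.*

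(a) *Every survivable $x\in F$ is zero-one on all the bundles $E_v$, including $E_0$, and for some solution $y$ it satisfies*
$$x(E_0)=Ly_0,\qquad x(E_v)=y_v\quad(v\ne0).\tag{3}$$

(b) *There is an affine map $y\mapsto\bar x(y)$ into the coordinates of the remaining edges such that $(\xi,\bar x(y))\in F$ for every solution $y$ and every zero-one vector $\xi$ on $\bigcup_vE_v$ that satisfies (3).*

We build the instance in §§5.1–5.3 and prove the theorem in §5.4.

### 5.1. Layout

Let $h=\lceil\sqrt T\rceil$, and take a grid of cells $(i,j)$ with $1\le i\le h$ and $0\le j\le h+1$. Traverse it row by row, alternating direction. Place the equations, in order along this traversal, in the cells with $1\le j\le h$. The traversal changes rows only in columns $0$ and $h+1$, which hold no equations.

Let $W_v$ be the part of the traversal from the first to the last equation containing $y_v$. It has at most $3w$ cells. If a cell lies on $W_v$, then $y_v$ occurs in one of the last $w$ equations placed at or before that cell. Hence each cell lies on at most $w^2$ of the sets $W_v$.

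Say that two variables *conflict* if their sets contain cells that coincide or share a side. Each variable conflicts with at most $15w^3$ others. Color the variables with $O(w^3)$ colors $\sigma_v$, so that conflicting variables have different colors and $y_0$ has a color of its own.

### 5.2. Terminals, Demands, and Bundles

Create the following nodes:

- a *row terminal* $A_{i,\sigma}$ for each row $i$ and color $\sigma$;
- a *column terminal* $C_{j,\tau}$ for each column $j$, where $\tau$ is a color or one of the symbols "even" and "odd";
- *midpoints* $B_1,\dots,B_{2h+2}$.

For each variable $v$ and cell $(i,j)\in W_v$, create a demand of size $u_v$ between $A_{i,\sigma_v}$ and $C_{j,\tau}$. Here $\tau$ is the parity of $i$ if the cell holds an equation containing $y_v$, and $\tau=\sigma_v$ otherwise. The coloring ensures that these demands have different terminal pairs. Discard terminals that have no demand.

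The *lower path* of this demand is the two-step path through $B_{i+j}$, and its *upper path* is the one through $B_{i+j+1}$. Join a terminal to a midpoint by a bundle whenever one of these paths requires it.

The bundle from $A_{i,\sigma}$ to $B_{i+j}$ is used only by a lower path of cell $(i,j)$ or an upper path of cell $(i,j-1)$. Likewise, the bundle from $C_{j,\tau}$ to $B_{i+j}$ is used only by lower paths of $(i,j)$ or upper paths of $(i-1,j)$. We distinguish three kinds of bundles.

*Link bundles.* These are the bundles, at terminals indexed by a color, that are used by two demands. By the coloring, both demands belong to the same variable $v$. If their lower flows are $f$ and $f'$, the load is $f+(u_v-f')$. Give the bundle $u_v$ edges. The demands of any two consecutive cells of $W_v$ share a link bundle. It is at the row terminal for a horizontal step, and at the column terminal for a vertical step.

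*Equation bundles.* If equation $q$ is in cell $(i,j)$, take the bundle from $C_{j,\tau}$ to $B_{i+j}$, with $\tau$ the parity of $i$. Its load is the sum of the lower flows, in this cell, of the variables of $V_q$. Give it $b_q$ edges.

*Other bundles.* Give each of these as many edges as the total size of the demands that use it.

For $v\ne0$, choose $(i,j)\in W_v$ with $j$ least. Let $E_v$ be the bundle from $A_{i,\sigma_v}$ to $B_{i+j}$. It is used by just one lower path, which belongs to $v$, and it has $u_v$ edges.

The variable $y_0$ has a single demand, and no other demand uses its row terminal $A^*$. Replace the bundle at $A^*$ on its lower path by a single edge $e_0$.

Finally, add a terminal $A'$, two midpoints $B'$ and $B''$, and a demand of size $Lu_0$ between $A^*$ and $A'$. Its lower path goes through $B'$ and its upper path through $B''$. Give the bundle $A^*B'$ exactly $L$ edges. Give each of $A^*B''$, $A'B'$, and $A'B''$ exactly $Lu_0$ edges. Let $E_0$ be the bundle $A'B'$.

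### 5.3. Protection and Lengths

Join each terminal to a new node of its own by a single *private edge*. Call these new nodes and all midpoints *relays*, and let $R$ be their number.

Add nodes $Z$ and $Z'$, and join each of them to every relay by a single *spoke*. Add an edge $t^*=ZZ'$ and a demand of size $Ru_0$ between $Z$ and $Z'$. This demand will occupy the spokes when $t^*$ fails and leave them free under every other fault. The instance has the size stated in Theorem 4.

Let $\Lambda=(2h+3)^2$, and give the edges of $G-t^*$ the lengths in Table 1.

**Table 1.** Edge lengths.

| Edge | Length $\ell_e$ |
|---|---|
| $A_{i,\sigma}B_l$ | $\Lambda+(l-2i)^2$ |
| $C_{j,\tau}B_l$ | $\Lambda+(l-2j-1)^2$ |
| from $A^*$ or $A'$ to $B'$ or $B''$ | $\Lambda$ |
| private edge | $0$ |
| spoke | $4\Lambda$ |

**Lemma 1.** *In $G-t^*$, the shortest paths of each demand between terminals are exactly its lower and upper paths, with any choice of parallel edges. The shortest $Z$–$Z'$ paths are exactly those consisting of two spokes.*

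**Proof.** Terminal–midpoint edges have lengths in $[\Lambda,2\Lambda)$. A two-step path between terminals is therefore shorter than $4\Lambda$. Any other path between terminals contains a spoke or at least four terminal–midpoint edges, and so is longer.

For a demand of cell $(i,j)$, the path through $B_l$, if it exists, has length
$$2\Lambda+2\left(l-i-j-\tfrac12\right)^2+\tfrac12(2i-2j-1)^2.$$
This is least exactly at $l=i+j$ and $l=i+j+1$. The midpoints $B'$ and $B''$ are the only common neighbors of $A^*$ and $A'$, and are adjacent to no other terminal.

Every $Z$–$Z'$ path contains two spokes. If it contains anything else, it contains a terminal–midpoint edge and is longer. □

### 5.4. Proof of Theorem 4

For a terminal $a$, let $\delta(a)$ be its set of edges and $d(a)\ge1$ its total demand. The following inequalities are valid for $P$:

$$x(\delta(a))-x_e\ge d(a)\qquad(e\in\delta(a)),\tag{4}$$
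$$x(\delta(a))\ge d(a)+1,\tag{5}$$
$$\sum_{e\ne t^*}\ell_ex_e\ge\sum_{\{a,a'\}\subseteq V}d_{aa'}\operatorname{dist}_\ell(a,a').\tag{6}$$

Inequality (4) is the cut condition under fault $e$. Inequality (5) follows because a survivable vector has $x_e\ge1$ for some $e\in\delta(a)$. Inequality (6) is the metric inequality for fault $t^*$, with distances taken in $G-t^*$.

Take the face of $P$ on which equality holds in:

- inequality (5) for every terminal $a\ne A^*$;
- inequality (4) for $a=A^*$, when $e$ is $e_0$ or an edge of $A^*B'$;
- inequality (6).

On this face, (4) gives $x_e\le1$ at every terminal other than $A^*$. All link and equation bundles are at such terminals. Requiring $x_e=1$ on all their edges therefore defines a further face, which we call $F$.

*Proof of (a).* Let $x\in F$ be survivable. The bundles $E_v$ are at terminals other than $A^*$, so $x$ is zero-one on them.

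Take a routing under fault $t^*$. Equality in (6) implies that it uses only shortest paths and saturates every edge of positive length. By Lemma 1, the loads are those described in §5.2.

A link bundle of $v$ has load $u_v$, so its two lower flows are equal. Hence all demands of $v$ have a common lower flow $y_v\in[0,u_v]$. The equation bundles give $\sum_{v\in V_q}y_v=b_q$. Saturation gives $y_v=x(E_v)$ for $v\ne0$, and $y_0=x_{e_0}$. Thus $y$ is an integer solution.

Equality in (4) makes each of the $L$ edges of $A^*B'$ have capacity $x_{e_0}$. The lower flow between $A^*$ and $A'$ is therefore $Ly_0$, and so $x(E_0)=Ly_0$.

*Proof of (b).* Given a solution $y$, route each demand of $v$ with lower flow $y_v$ and upper flow $u_v-y_v$. Route the demand between $A^*$ and $A'$ with lower flow $Ly_0$ and upper flow $L(u_0-y_0)$. Install:

- $y_0$ facilities on $e_0$, on each edge of $A^*B'$, and on the private edge of $A^*$;
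- in every other terminal–midpoint bundle, one facility on each of an arbitrary set of edges whose size equals the load;
- one facility on every other private edge;
- $u_0$ facilities on each spoke, and $Ru_0$ on $t^*$.

Every bundle has enough edges for this, and the link and equation bundles are full.

We check survivability. If $t^*$ fails, send the $Z$–$Z'$ demand over the spokes. Under any other fault, send it over $t^*$, so that the spokes and private edges are idle. The failure of one of those edges then loses no traffic.

If an edge between terminal $a$ and midpoint $B$ fails, reroute its load over the private edge of $a$, then along a spoke to $Z$, and then along a spoke to $B$. This load is at most $1$ when $a\ne A^*$, and at most $y_0$ when $a=A^*$. Since $1\le y_0\le u_0$, the detour has enough capacity.

The capacity at each terminal equals its demand plus the capacity of its private edge. This gives the required equalities in (4) and (5). Equality holds in (6), because under fault $t^*$ all flow uses shortest paths and saturates every edge of positive length. So the vector lies in $F$.

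Now fix the choice $\xi$ on the bundles $E_v$, and average over all choices of edges in the other bundles. The average lies in $F$. In each averaged bundle, every coordinate equals the load divided by the number of edges, which is affine in $y$. All other coordinates outside the bundles $E_v$ are constant or equal to $y_0$. This defines $\bar x(y)$. □

## 6. Lower Bounds

**Theorem 5.** *For all integers $n\ge2$ and $K\ge1$, there is an SNDP instance with $O(\sqrt n)$ nodes and at most $c_nK$ edges, where $c_n$ depends only on $n$, that has at least $K^{2^{n-2}}$ types of facets. Each of these types gives more than $2^{n-2}$ different coefficients to one bundle.*

The proof occupies §§6.1–6.3. We choose a system whose solutions satisfy a quadratic identity, and turn the identity into many faces of $P$. We then show that each of these faces lies in a facet that retains much of its coefficient pattern.

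### 6.1. The System

Let $N=2^n$ and $a_0=0$. Take zero-one variables $r_1,\dots,r_n,\rho_1,\rho_2,\rho_3$, and integer variables
$$a_i\in[0,2^i-1],\qquad g_i\in[0,2^{i-1}],\qquad s\in[0,N+3],\qquad s'\in[0,N+1].$$
Impose, in this order,
$$a_i-2a_{i-1}-r_i=0,\qquad g_i-a_{i-1}+r_i=1\qquad(i=1,\dots,n),$$
$$\rho_1-\rho_2-\rho_3=0,\qquad s-a_n-\rho_1-\rho_2=1,\qquad s'-a_n+\rho_1+\rho_2=2.$$

The solutions correspond one-to-one to the pairs
$$a=a_n\in\{0,\dots,N-1\},\qquad \rho=\rho_1+\rho_2\in\{0,1,2\}.$$
The $r_i$ are the binary digits of $a$, and
$$s=a+1+\rho,\qquad s'=a+2-\rho.$$

We put this system in banded form. For each variable $y\in[0,u]$ other than $s$ and $s'$, add variables $\bar y,\tilde y\in[0,u]$. List the equations $y+\bar y=u$ and $y+\tilde y=u$ just before the first equation containing $y$. In the original equations, replace $-y$ by $\bar y-u$, and $-2y$ by $\bar y+\tilde y-2u$.

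All coefficients are now $1$ and all right-hand sides are positive. There are $O(n)$ equations, and the width is bounded by an absolute constant. The variable $s$ can serve as $y_0$. Every variable other than $s$ and $s'$ is a function of $a$ alone or of $\rho$ alone.

Because $r_i^2=r_i$, every solution satisfies
$$a_i^2+2(g_i-1)^2=(2a_{i-1}+r_i)^2+2(a_{i-1}-r_i)^2=6a_{i-1}^2+3r_i.$$
Also $\rho^2=\rho_1+3\rho_2$, and $(s-1)^2+(s'-2)^2=2a^2+2\rho^2$. Multiply the displayed identity by $2\cdot6^{n-i}$ and sum over $i$. Together with the last two identities, this gives

$$(s-1)^2+(s'-2)^2+4\sum_{i=1}^n6^{n-i}(g_i-1)^2=6\sum_{i=1}^n6^{n-i}r_i+2\rho_1+6\rho_2.\tag{7}$$

Apply Theorem 4 with $L=4K$. Write $E_y$ for the bundle of variable $y$, so that $E_s=E_0$. Number the edges of each such bundle $1,2,\dots$.

### 6.2. A Family of Faces

Let $y$ be $s'$ or one of the $g_i$, and let $q_y(y)$ be its term on the left of (7). Define
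$$Q_y(x)=q_y(0)+\sum_{e\in E_y}\bigl(q_y(e)-q_y(e-1)\bigr)x_e.$$
The coefficients increase with $e$. So if $x$ is zero-one on $E_y$ with $y$ ones, then $Q_y(x)\ge q_y(y)$, with equality when the ones come first.

Divide $E_0$ into $N+3$ consecutive *blocks* of $L$ edges. Choose
$$\theta=(\theta_2,\dots,\theta_{N+2})\in\{1,\dots,K\}^{N+1},$$
and place *break* $i$ after the first $\theta_i$ edges of block $i$. The breaks divide $E_0$ into *runs* $R_1,\dots,R_{N+2}$. Run $R_i$ contains both edge $Li$ and edge $Li+1$.

Define $\gamma_1=1$ and
$$\theta_i\gamma_{i-1}+(L-\theta_i)\gamma_i=Li\qquad(2\le i\le N+2).$$
Writing $\gamma_i=i+\varepsilon_i$, we have $\varepsilon_i=(1-\varepsilon_{i-1})\,\theta_i/(L-\theta_i)$. By induction, $0\le\varepsilon_i\le1/3$. Thus the $\gamma_i$ are strictly increasing.

Give every edge of $R_i$ the weight $\gamma_i$. For $1\le s\le N+2$, the first $Ls$ edges have total weight $Ls(s+1)/2$. Put
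$$Q_s(x)=1+\frac1L\sum_{i=1}^{N+2}(2\gamma_i-3)\,x(R_i).$$
If $x$ is zero-one on $E_0$ with $Ls$ ones, then
$$Q_s(x)\ge1+s(s+1)-3s=(s-1)^2.$$
Equality holds when the ones come first, and it is preserved by permutations within a run.

By (7) and Theorem 4(a), the inequality
$$Q_s(x)+Q_{s'}(x)+\sum_{i=1}^nQ_{g_i}(x)\ \ge\ 6\sum_{i=1}^n6^{n-i}x(E_{r_i})+2x(E_{\rho_1})+6x(E_{\rho_2})\tag{8}$$
is valid on $F$. It defines a face $F_\theta$ of $F$, and hence of $P$.

Let $x(a,\rho)$ be the point given by Theorem 4(b) for the solution $(a,\rho)$, with the ones placed first in every bundle $E_y$. All these points lie in $F_\theta$.

### 6.3. Facets Containing These Faces

Start from $x(1,0)$, which has $s=2$, and move one facility from $R_2$ to $R_3$. The new point $\tilde x$ is in $F$ by Theorem 4(b). It is not in $F_\theta$, because $\gamma_3>\gamma_2$.

A nonempty proper face is the intersection of the facets containing it. So there is a facet $\alpha x\ge\beta$ of $P$ that contains $F_\theta$ and does not contain $\tilde x$. Fix one such facet for each $\theta$.

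**Lemma 2.** *On $E_0$, the coefficients of $\alpha$ are nondecreasing and constant on each run. Among any three consecutive breaks, there is one at which they increase strictly.*

**Proof.** Every $s\in\{1,\dots,N+2\}$ occurs at some point $x(a,\rho)$. At that point, $R_s$ contains both used and unused edges. Exchanging any used edge of $R_s$ with any unused one gives another point of $F_\theta$. Hence $\alpha$ has a constant value $\lambda_s$ on $R_s$.

For $s\le N+1$, moving a facility from $R_s$ to $R_{s+1}$ gives a point of $F\subseteq P$. Hence $\lambda_s\le\lambda_{s+1}$. The choice of $\tilde x$ gives $\lambda_2<\lambda_3$.

Let $S_i$ be the sum of $\alpha$ over block $i$. Then
$$L\lambda_{i-1}\le S_i\le L\lambda_i\qquad(2\le i\le N+2).\tag{9}$$

Let $\alpha'_e$ be the coefficient of edge $e$ of $E_{s'}$. Consider the equation $\alpha\,x(a,\rho)=\beta$. Each bundle $E_y$ with $y\ne s,s'$ contributes a function of $a$ alone or of $\rho$ alone. By Theorem 4(b), the edges outside the bundles $E_y$ contribute an affine function of the solution, and this is a function of $a$ plus a function of $\rho$. So there are functions $U$ and $H$ such that
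$$\sum_{i=1}^{a+1+\rho}S_i+\sum_{e=1}^{a+2-\rho}\alpha'_e+U(a)+H(\rho)=\beta$$
for all $0\le a\le N-1$ and $\rho\in\{0,1,2\}$.

Let $0\le a\le N-2$. Comparing $(a,1)$ with $(a,0)$, and then $(a+1,2)$ with $(a+1,1)$, gives
$$S_{a+2}-\alpha'_{a+2}=H(0)-H(1),\qquad S_{a+4}-\alpha'_{a+2}=H(1)-H(2).$$
Therefore $S_{i+2}-S_i$ has the same value for all $2\le i\le N$.

This value is positive, because (9) gives $S_4\ge L\lambda_3>L\lambda_2\ge S_2$. Using (9) again,
$$L\lambda_{i+2}\ge S_{i+2}>S_i\ge L\lambda_{i-1}\qquad(2\le i\le N).$$
So there is a strict increase at one of the breaks $i$, $i+1$, $i+2$. □

**Proof of Theorem 5.** The size bounds follow from Theorem 4. There are $N+1$ breaks. By Lemma 2, each chosen facet increases strictly at no fewer than
$$\lfloor(N+1)/3\rfloor\ge2^{n-2}$$
of them. It therefore has more than $2^{n-2}$ different coefficients on $E_0$.

These coefficients are already in sorted order, so the type of the facet determines the positions of their strict increases. Each such position is a break, and it determines one coordinate of $\theta$.

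A given type is thus chosen for at most $K^{N+1-2^{n-2}}$ of the $K^{N+1}$ vectors $\theta$. Hence there are at least $K^{2^{n-2}}$ types. □

**Proof of Theorem 1(b).** The instances of Theorem 5 have at most $\kappa\sqrt n$ nodes, for an absolute constant $\kappa$. For large $k$, take $n=\lfloor(k/\kappa)^2\rfloor$. Then $\nu(k)>2^{n-2}$.

Take $K=\lfloor m/c_n\rfloor$. For large $m$ we have $K\ge\sqrt m$, and so $\phi(k,m)\ge m^{2^{n-3}}$. Finally, $n-3\ge k^2/(2\kappa^2)$ for large $k$. □

These facets also occur in networks without parallel edges. Replace each node of the instance by a cycle long enough to give every incident edge its own end node, and assign the node's demands to one node of that cycle. The resulting graph is simple, and the cycles form a partition into two-edge-connected parts. By Proposition 1, every facet in Theorem 5 extends to a partition facet of this simple graph.

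## 7. Conclusion

Under single edge faults, a $k$-partition facet separates parallel edges into a number of groups bounded in terms of $k$ alone. For fixed $k$, the finite list of facets of the standard problem is replaced by a list of types of polynomial length. In the worst case, both the number of groups and the degree of the polynomial are $2^{\Theta(k^2)}$. In particular, families of inequalities that treat each bundle uniformly, apart from a number of excluded edges polynomial in $k$, cannot describe all $k$-node polyhedra when $k$ is large.

The lower bounds are asymptotic. We have not determined the constants in the exponents or the exact values of $\nu(3)$ and $\nu(4)$. Determining $\nu(3)$ would be a useful step toward a complete description of the three-node polyhedron.
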